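# The Sensitivity of Time Optimal Feedback for Triangular Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a comparison principle for the exact time optimal feedback of nonlinear single-input systems in triangular form, of any order $n$. It implies that small measurement errors, disturbances and modelling errors of size $\eta$ displace the output by $O(\eta)$, uniformly in time, and delay the process by $O(\eta^{1/n})$. No controller achieves better orders. The initial state must have minimal time below a certain regular horizon. Every short horizon is regular, and for cascades and cooperative tridiagonal systems every horizon is. For linear single-input plants we find the exact range. Below the first conjugate time the time optimal feedback has output error $O(\eta)$, and from that time on no controller has. For plants with real nonpositive poles the output bound is global and has the best possible constant. We also determine the order of the time that must be sacrificed to limit the gain from measurement noise to the control.

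**Introduction.** Time optimal feedback has a reputation for fragility. It is discontinuous, and its trajectories run along the surface of discontinuity, where an arbitrarily small measurement error can reverse the control at every instant. For this reason Bania [2] designs a receding horizon algorithm that abandons time optimality near the target. He expects a compromise between speed, precision and sensitivity, and leaves the analysis of robustness open. Related considerations have led to proximate time optimal servomechanisms of order two and three [8, 16], to nearly optimal patchy feedbacks [1] and to dual-mode predictive controllers [17]. To judge any such compromise, one has to know how sensitive the exact feedback really is.

The question whether it is stable with respect to measurement errors goes back to Hermes [10]. Brunovský [4], Hájek [9] and Meeker [14] studied it for linear systems, in the plane or near the origin. Their results are qualitative. For a chain of integrators, homogeneity gives the accuracy reached after the transient (Levant [13], see also [6]). We know of no sharp bound, in arbitrary order, on the deviation during the transient or on the loss of time.

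This paper gives such bounds for single-input systems in triangular form. Let $T$ be the minimal time function, $x^*$ the optimal trajectory, and $x$ the closed loop trajectory under errors of small size $\eta$. If $T(x_0)$ lies below a regular horizon (Definition 1.1), then for all $t\ge0$

$$|x_1(t)-x_1^*(t)|\le C\eta,\qquad |T(x(t))-T(x^*(t))|\le C\eta^{1/n}.$$

Both orders are the best that any controller can achieve, even one with memory. In this class of systems a stabilizing second stage therefore improves neither order. Its benefit is a quieter control signal, and we find the price of that benefit.

The proof uses no Lyapunov function. It rests on a comparison principle: a trajectory whose control, off the switching surface, is never below the optimal feedback has an output that is never below the optimal output. The underlying tools are classical. They are Pólya's factorization [5], the counting of sign changes in Chebyshev and totally positive systems [11, 18], and Feldbaum's theorem on $n$ intervals [7].

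The paper has six chapters. The first describes the systems and the sign properties of their solutions. The second treats the time optimal problem. The third proves the comparison principle, the main estimate and its optimality. The fourth analyses a quasi time optimal algorithm. The fifth gives the exact range and the exact constant for linear plants. The sixth contains examples.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit vectors are $\mathbf e_i$, and $\mathbf 1=(1,\dots,1)^T$. The inequalities $x\le z$ and $x<z$ hold in every component. We write $a_+=\max(a,0)$ and $\operatorname{co}$ for the convex hull. The positive constants $c,C$ may change from line to line. They depend only on the system and on the numbers $H,\bar T$ introduced below.

**1. Equations of the system and the sign properties of solutions.** Let $n\ge2$. The plant is

$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u\in[-1,1], \tag{1.1}$$

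or briefly $\dot x=f(x,u)$. Its output is $x_1$. We assume that $f$ is of class $C^1$, that $f(0,0)=0$, and that $\|f_x\|\le L$ and $\partial f_i/\partial x_{i+1}>0$ everywhere. Every controllable linear single-input system can be written in this form. So can every feedback linearizable one, near its equilibrium. A *trajectory* is a solution of (1.1) with a measurable control.

Let $T(x)\in[0,\infty]$ be the minimal time needed to steer $x$ to $0$. The velocity sets are segments and the linearization at the origin is controllable. Hence the following standard facts hold [3, 12]. The set $\{T<\infty\}$ is open, $T$ is continuous on it, and optimal controls exist there. The sets $\{T\le H\}$ are compact.

**Definition 1.1.** For $0<H<\infty$ let

$$\mathcal A=\operatorname{co}\{f_x(x,u):\ x\in\operatorname{co}\{T\le H\},\ |u|\le1\}.$$

The horizon $H$ is *regular* if, for every measurable $A:[0,H]\to\mathcal A$, the solution of $\dot\Phi=A(t)\Phi$, $\Phi(0)=I$, has positive leading principal minors on $[0,H]$. □

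**Lemma 1.1.** The horizon $H$ is regular in each of the following cases.

1. $LH<\pi/2$.
2. Each $f_i$ depends only on $x_{i-1},x_i,x_{i+1}$, and $\partial f_i/\partial x_{i-1}\ge0$ for $i\ge2$ and $x\in\operatorname{co}\{T\le H\}$.

In particular, every horizon is regular for a cascade $\dot x_i=f_i(x_i,x_{i+1})$.

*Proof*: 1. For $v\ne0$ the point $\Phi v/\|\Phi v\|$ moves on the unit sphere with speed at most $L$, so $v^T\Phi v>0$. Each leading block of $\Phi$ thus has a positive definite symmetric part, and hence a positive determinant.

2. The matrices in $\mathcal A$ are tridiagonal with nonnegative off-diagonal entries. Their additive compounds also have nonnegative off-diagonal entries [18]. The matrix of $r\times r$ minors of $\Phi$ therefore solves a cooperative linear system with initial value $I$, and its diagonal stays positive. □

Throughout chapters 1–4 a regular horizon $H$ is fixed, and $X=\{T<H\}$.

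**Lemma 1.2.** For every measurable $A:[0,H]\to\mathcal A$ there is a Lipschitz lower triangular matrix function $\Lambda$ with $\Lambda(0)=I$ and $c\le\Lambda_{ii}\le C$, such that the only nonzero entries of $N=\Lambda^{-1}(A\Lambda-\dot\Lambda)$ are $\beta_i=N_{i,i+1}\in[c,C]$.

*Proof*: Since $\mathcal A$ is compact and convex, the functions $\Phi$ form a compact set in the uniform norm. Their leading minors are thus uniformly bounded above and away from zero. Gaussian elimination gives $\Phi=\Lambda V$, with $\Lambda$ lower triangular and $V$ upper triangular with unit diagonal. The entries $\Lambda_{ii}$ are quotients of consecutive leading minors.

Differentiation gives $N=\dot VV^{-1}$, so $N$ is strictly upper triangular. On the other hand, $A_{ij}=0$ for $j>i+1$. The definition of $N$ then shows that $N_{ij}=0$ for $j>i+1$ and that $N_{i,i+1}=A_{i,i+1}\Lambda_{i+1,i+1}/\Lambda_{ii}$. □

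Consider two trajectories $x,\tilde x$, with controls $u,\tilde u$, which are both at the origin at a time $\tau\le H$. They lie in $\{T\le H\}$ on $[0,\tau]$. Put $z=x-\tilde x$ and $w=u-\tilde u$. The integral mean value formula gives $\dot z=A(t)z+b(t)w\,\mathbf e_n$ with $A(t)\in\mathcal A$ and $c\le b(t)\le C$. Hence $\zeta=\Lambda^{-1}z$ satisfies

$$\dot\zeta_i=\beta_i\zeta_{i+1}\quad(i=1,\dots,n),\qquad \zeta_{n+1}=w,\qquad \zeta(0)=z(0),\qquad\zeta(\tau)=0. \tag{1.2}$$

Here $c\le\beta_i\le C$ for all $i$, and $z_1=\Lambda_{11}\zeta_1$.

**Definition 1.2.** An *alternation of length $r$* of a function $w$ is a sequence of $r$ sets of positive measure, each to the left of the next, on which $w$ has alternating strict signs. □

**Lemma 1.3.** There is a constant $C_0$ such that the following holds for every such pair of trajectories.

1. Let $\mu\ge0$, $z(0)\le\mu\mathbf 1$, and $z_1(t)>C_0\mu$ for some $t$. Then $w$ has an alternation of length $n+1$ beginning with $+$.
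2. If $z(0)>0$, then $w$ has an alternation of length $n$ beginning with $-$.

*Proof*: 1. Let $B\ge1$ be a uniform bound for the integrals $\int_0^\tau\beta_i$, and put $\mu_i=2\mu(2B)^{n-i}$. We claim that for $i\le n$ there are points $0<t_1<\dots<t_i<\tau$ with $(-1)^{j-1}\zeta_i(t_j)>\mu_i$. For $i=1$ this follows from the hypothesis, if $C_0$ is large enough.

Suppose it holds for $i$. Since $\zeta_i(0)\le\mu\le\mu_i/2$ and $\zeta_i(\tau)=0$, the increments of $\zeta_i$ over the $i+1$ intervals $[0,t_1],\dots,[t_i,\tau]$ alternate in sign, begin with $+$, and exceed $\mu_i/2$ in modulus. By (1.2), each interval contains a set of positive measure on which $\zeta_{i+1}$ has the sign of the increment and modulus greater than $\mu_i/(2B)$. For $i<n$ this is the claim for $i+1$. For $i=n$ it is the assertion.

2. The function $\zeta_1$ falls from a positive value to zero, so $\zeta_2$ is negative somewhere. Apply the same induction, with $\mu=0$, to the $n-1$ functions $-\zeta_2,\dots,-\zeta_n$. □

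We also need two estimates valid for all trajectories. Fix $\tau_0\in(0,\frac12]$ with $\sqrt n\,(e^{L\tau_0}-1)\le\frac12$. If $z$ and $z^\varepsilon$ have the same control and $z^\varepsilon(\alpha)=z(\alpha)+\varepsilon\mathbf 1$ with $\varepsilon>0$, Gronwall's inequality gives

$$\tfrac12\varepsilon\mathbf 1\le z^\varepsilon(t)-z(t)\le\tfrac32\varepsilon\mathbf 1,\qquad \alpha\le t\le\alpha+\tau_0. \tag{1.3}$$

Further, every trajectory satisfies

$$|x_1(t)-x_1(s)|\le C|t-s|\,\|x(s)\|+C|t-s|^n\|u\|_\infty,\qquad |t-s|\le1. \tag{1.4}$$

Indeed, $\dot x=A(t)x+f_n(0,u)\mathbf e_n$, where $\|A\|\le L$, $A_{ij}=0$ for $j>i+1$, and $|f_n(0,u)|\le C|u|$. The $(1,n)$ entry of a product of fewer than $n-1$ such matrices vanishes. By the Peano–Baker series, the $(1,n)$ entry of the transition matrix is $O(|t-s|^{n-1})$. Variation of constants gives (1.4).

**2. Time optimal control problem.** We now describe the optimal controls and their dependence on the initial state.

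**Definition 2.1.** A *relay control of length* $\tau\ge0$ is a right continuous control that takes the values $\pm1$ on $[0,\tau)$, has at most $n$ intervals of constancy (*arcs*) there, and vanishes afterwards. □

The following observation will be used repeatedly.

**(R)** Let $v$ be a relay control of length $\tau$, and let $\tilde v$ be any control vanishing after $\tau$. Then $v-\tilde v$ has the sign of $v$ wherever it is nonzero, so it has no alternation of length $n+1$. In particular, the difference of two relay controls has none.

**Lemma 2.1.** Each $x\in X$ has a unique time optimal control $u_x$, and it is a relay control. Conversely, a relay control of length at most $H$ that steers $x$ to $0$ equals $u_x$.

*Proof*: Along an optimal trajectory the maximum principle gives a nonzero solution of $\dot p=-A^Tp$, with $A=f_x\in\mathcal A$, such that $u=\operatorname{sgn}p_n$ wherever $p_n\ne0$. By Lemma 1.2, $q=\Lambda^Tp$ satisfies

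$$\dot q_1=0,\qquad \dot q_{i+1}=-\beta_iq_i,\qquad q_n=\Lambda_{nn}p_n.$$

The first component of $q$ that does not vanish identically is a nonzero constant. By Rolle's theorem each later component has at most one more zero than its predecessor. So $p_n$ has at most $n-1$ zeros, and the optimal control is a relay control.

Now let a relay control $v$ of length $\tau\le H$ steer $x$ to $0$. Let $\tilde v$ be any optimal control, extended by zero. By (R) and Lemma 1.3(1) with $\mu=0$, applied in both orders, the two outputs coincide. Then (1.2) gives $v=\tilde v$. □

The *time optimal feedback* is $k(x)=u_x(0)$, so that $k(0)=0$. Let $Y_x(s)$, $s\ge0$, be the optimal output from $x$. It vanishes for $s\ge T(x)$. Let $\Omega_\pm$ be the set of those $x\in X$ for which $u_x$ has exactly $n$ arcs and begins with $\pm1$. The rest of $X$ is the switching surface.

The sets $\Omega_\pm$ are open. To see this, describe a relay control by its initial sign and $n$ nonnegative arc lengths. If $x^j\to x$ in $X$, every limit point of the parameters of $u_{x^j}$ describes a relay control steering $x$ to $0$. By Lemma 2.1 this control is $u_x$. For $x\in\Omega_\pm$ all limit lengths are therefore positive and the limit sign is $\pm$.

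**Lemma 2.2.** Let $x,\tilde x\in X$.

1. $Y_x(s)-Y_{\tilde x}(s)\le C_0\max_i(x_i-\tilde x_i)_+$ for all $s\ge0$.
2. If $x>\tilde x$, then $x\in\Omega_-$ or $\tilde x\in\Omega_+$.
3. If $\tilde x\le x\in\Omega_+$, then $\tilde x\in\Omega_+$. If $\tilde x\ge x\in\Omega_-$, then $\tilde x\in\Omega_-$.

*Proof*: Part 1 follows from Lemma 1.3(1) and (R).

In part 2, Lemma 1.3(2) shows that $u_x-u_{\tilde x}$ has an alternation of length $n$ beginning with $-$. If $T(x)\ge T(\tilde x)$, it is an alternation of $u_x$ by (R), so $x\in\Omega_-$. Otherwise it is an alternation of $-u_{\tilde x}$, so $\tilde x\in\Omega_+$.

For part 3, note that $x+\varepsilon\mathbf 1\in\Omega_+$ for small $\varepsilon>0$, and apply part 2. The second statement is symmetric. □

It is convenient to measure the distance between two states by their optimal outputs:

$$\Delta(x,\tilde x)=\sup_{s\ge0}|Y_x(s)-Y_{\tilde x}(s)|.$$

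By Lemma 2.2, $\Delta(x,\tilde x)\le C_0\|x-\tilde x\|$. The next lemma gives bounds in the other direction.

**Lemma 2.3.** For $x,\tilde x\in X$ and $\Delta=\Delta(x,\tilde x)$,

$$|x_i-\tilde x_i|\le C\Delta^{(n+1-i)/n},\qquad |T(x)-T(\tilde x)|\le C\Delta^{1/n}.$$

*Proof*: We use the argument of the Landau–Kolmogorov inequality. Apply (1.2) to the two optimal trajectories. Put $M_i=\sup|\zeta_i|$ for $i\le n$ and $M_{n+1}=2$, so that $M_1\le C\Delta$. If $M_1=0$, then $x=\tilde x$. Otherwise all $M_i$ are positive, because $\zeta(\tau)=0$.

Let $2\le i\le n$. After attaining its maximum, $|\zeta_i|$ must fall to zero. It stays above $M_i/2$ for a time at least $cM_i/M_{i+1}$. During this time $\zeta_{i-1}$ changes by at least $cM_i^2/M_{i+1}$. Hence $M_i^2\le CM_{i-1}M_{i+1}$. The sequence $\log M_i+\frac12i^2\log C$ is thus convex, which gives

$$M_i\le CM_1^{(n+1-i)/n}.$$

Since $\zeta(0)=x-\tilde x$, the first estimate follows.

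Between $T(x)$ and $T(\tilde x)$ only one of the controls is nonzero. So $w$ is constant and equal to $\pm1$ on an interval of length at least $|T(x)-T(\tilde x)|/n$. Integrating $\dot\zeta_n=\beta_nw$ over it gives $|T(x)-T(\tilde x)|\le CM_n$. □

**3. Sensitivity of the closed loop system.** We first treat control errors of one sign.

**Definition 3.1.** A trajectory $z:[0,t_1]\to X$ with control $u$ is *upper* if $u(t)=1$ for almost all $t$ with $z(t)\in\Omega_+$. It is *lower* if $u(t)=-1$ for almost all $t$ with $z(t)\in\Omega_-$. □

Outside $\Omega_+$ the control of an upper trajectory is arbitrary.

**Theorem 3.1 (comparison principle).** Let $z$ be an upper trajectory and let $a\ge t_1$. Then the output planned for the moment $a$,

$$\Psi(t)=Y_{z(t)}(a-t),$$

is nondecreasing on $[0,t_1]$. In particular $z_1(t_1)\ge Y_{z(0)}(t_1)$. For a lower trajectory $\Psi$ is nonincreasing.

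*Proof*: By symmetry it suffices to treat upper trajectories. The function $\Psi$ is continuous by Lemma 2.2(1). Hence it is nondecreasing on $[\alpha,\beta]$ if, for every $t\in[\alpha,\beta)$, we have $\Psi(t')\ge\Psi(t)$ for all $t'>t$ close to $t$. We consider three kinds of interval.

**Case A.** Let $z\in\Omega_+$ on $[\alpha,\beta)$. From each $t$ in this interval the trajectory follows the first arc of $u_{z(t)}$ for some time. So $\Psi(t')=\Psi(t)$ for $t'>t$ close to $t$.

**Case B.** Let $z\in\Omega_-$ on $[\alpha,\beta)$, with any control $u$. Take $t'>t$ so close to $t$ that $u_{z(t)}=-1$ on $[0,t'-t]$ and $t'-t+T(z(t'))\le H$. Compare two controls that steer $z(t)$ to the origin, starting at time $t$. The first, $v$, is the optimal one. The second, $\tilde v$, equals $u$ on $[t,t']$ and is optimal from $t'$ on. Their outputs at the moment $a$ are $\Psi(t)$ and $\Psi(t')$.

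Suppose that $\Psi(t)>\Psi(t')$. By Lemma 1.3(1) with $\mu=0$, the difference $v-\tilde v$ has an alternation of length $n+1$ beginning with $+$. Since $v-\tilde v\le0$ on $[t,t']$, the whole alternation lies after $t'$. But from $t'$ on both $v$ and $\tilde v$ are relay controls, which contradicts (R).

**Case C.** Let $z\notin\Omega_+$ on $[\alpha,\beta]$. This includes motion along the switching surface. After subdividing, we may assume $\beta-\alpha\le\tau_0$. Let $z^\varepsilon$ be as in (1.3). For small $\varepsilon$ it lies in $X$, and $z^\varepsilon>z$. By Lemma 2.2(2), $z^\varepsilon\in\Omega_-$ on $[\alpha,\beta]$. By case B the function $Y_{z^\varepsilon(t)}(a-t)$ is nondecreasing there. It converges to $\Psi$ as $\varepsilon\to0$.

It remains to show that $z$ cannot enter $\Omega_+$. Then $[0,t_1]$ consists of an interval of kind A followed by one of kind C, either of which may be empty. If $z$ entered $\Omega_+$, there would be $t<t'$ with $z(t)\notin\Omega_+$ and $z\in\Omega_+$ on $(t,t']$. We may take $t'$ so close to $t$ that $t'-t+T(z(t'))\le H$. The control $+1$ on $[t,t']$, followed by $u_{z(t')}$, steers $z(t)$ to $0$. It has exactly $n$ arcs and begins with $+1$. By Lemma 2.1, $z(t)\in\Omega_+$, a contradiction. □

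We now allow errors of both signs. Extend $k$ outside $X$ by arbitrary values in $[-1,1]$.

**Definition 3.2.** An *$\eta$-solution* is a locally absolutely continuous function $x$, defined on an interval starting at $0$, such that for some measurable $u$ and almost all $t$

$$\|\dot x(t)-f(x(t),u(t))\|\le\eta,\qquad u(t)\in\operatorname{co}\{k(z):\|z-x(t)\|\le\eta\}.\quad\square$$

This covers measurement errors, disturbances and modelling errors of size $\eta$, as well as averaging of $k$ over balls of radius $\eta$. A delay or a zero-order hold of length $\delta$ is covered with $\eta=C\delta$. The errors may vary arbitrarily fast.

**Theorem 3.2.** Let $H$ be regular and $0<\bar T<H$. There are $C,\eta_0>0$ with the following property. Let $x$ be an $\eta$-solution with $0<\eta\le\eta_0$, $x(0)=x_0$ and $T(x_0)\le\bar T$. Let $x^*$ be the optimal trajectory from $x_0$, extended by zero. Then for all $t$

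$$|x_i(t)-x_i^*(t)|\le C\eta^{(n+1-i)/n},\qquad i=1,\dots,n, \tag{3.1}$$

$$\big|T(x(t))-(T(x_0)-t)_+\big|\le C\eta^{1/n}. \tag{3.2}$$

In particular the output error never exceeds $C\eta$.

*Proof*: Fix $T_1\in(\bar T,H)$. Choose $\eta_0$ so small that the closed $7\sqrt n\,\eta_0$-neighbourhood of $\{T\le T_1\}$ lies in $X$. We first work on an initial interval on which $T(x(t))\le T_1$.

Let $[\alpha,\beta]$ be a subinterval of length at most $\tau_0$. Let $z$ and $z^+$ be the trajectories of (1.1) driven by the control $u$ of the $\eta$-solution, with $z(\alpha)=x(\alpha)$ and $z^+(\alpha)=x(\alpha)+4\eta\mathbf 1$. Gronwall's inequality gives $\|x-z\|\le\eta\tau_0e^{L\tau_0}\le\eta$. Together with (1.3) this yields

$$\eta\mathbf 1\le z^+(t)-x(t)\le7\eta\mathbf 1,\qquad \alpha\le t\le\beta.$$

Thus every point of the closed $\eta$-ball around $x(t)$ is $\le z^+(t)$. If $z^+(t)\in\Omega_+$, the whole ball lies in $\Omega_+$ by Lemma 2.2(3), and $u(t)=1$. So $z^+$ is an upper trajectory. For $a\ge\beta$, Theorem 3.1 and Lemma 2.2(1) give

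$$Y_{x(\beta)}(a-\beta)+7C_0\eta\ \ge\ Y_{z^+(\beta)}(a-\beta)\ \ge\ Y_{z^+(\alpha)}(a-\alpha)\ \ge\ Y_{x(\alpha)}(a-\alpha).$$

The lower trajectory starting at $x(\alpha)-4\eta\mathbf 1$ gives the opposite bound. With the notation $P_t(a)=Y_{x(t)}(a-t)$ we obtain

$$|P_\beta(a)-P_\alpha(a)|\le7C_0\eta,\qquad a\ge\beta. \tag{3.3}$$

Now divide $[0,t]$ at the multiples of $\tau_0$ and add the estimates (3.3) for a fixed $a\ge t$. Every plan ends within time $H$, so $P_s(a)=0$ for $s\le t-H$. Hence at most $H/\tau_0+2$ of the differences are nonzero. Since $P_0(a)=Y_{x^*(t)}(a-t)$, it follows that

$$\Delta(x(t),x^*(t))\le7C_0(H/\tau_0+2)\,\eta.$$

Lemma 2.3 now gives (3.1) and (3.2).

Finally, decrease $\eta_0$ so that $\bar T+C\eta_0^{1/n}<T_1$. By (3.2) and continuity, $T(x(t))$ can never reach $T_1$. The estimates therefore hold for all $t$. □

Theorem 3.2 should be compared with what any other design could achieve. By a *controller* we mean a causal rule that assigns a control to the measured signal $\hat x(\cdot)$. It may have a clock and unlimited memory. We require only that the closed loop has a solution when $\hat x=x$ and there are no disturbances. The *measurement error* is $\hat x-x$.

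**Theorem 3.3.** For every controller and every sufficiently small $\eta$ there is a closed loop solution on $[0,1]$, with no disturbance, measurement error at most $\eta$ and $\|x_0\|\le\eta$, such that $T(x_0)<1$ and

$$|x_1(1)|\ge c\eta,\qquad T(x(1))\ge c\eta^{1/n}.$$

The constant $c$ does not depend on the controller.

*Proof*: Let $\hat x$ be an error-free closed loop solution from $0$, with control $u$. Let $x^\pm$ be the trajectories with the same control and $x^\pm(1)=\hat x(1)\pm e^{-L}\eta\,\mathbf e_1$. Then $\|x^\pm-\hat x\|\le\eta$ on $[0,1]$. So both are closed loop solutions with measured signal $\hat x$, and one of them has $|x_1(1)|\ge e^{-L}\eta$. Continuity of $T$ gives $T(x_0)<1$. By (1.4), $|x_1|\le CT(x)^n$ whenever $T(x)\le1$, which gives the last inequality. □

**4. A quasi time optimal receding horizon control.** Under the exact feedback, small noise can keep the control switching between its limits for ever. A second stage removes this. We use the two stages of [2], but pass between them by a single switch, as in the dual-mode scheme of [15]. Put $D_h=\operatorname{diag}(h^n,\dots,h)$.

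**Algorithm 4.1.** Given: numbers $0<\delta\le h\le1$, a row vector $F$, and the set $\mathbf B=\{x:\|D_h^{-1}x\|\le\rho\}$. Start with $j=0$.

1. Read $\hat x(j\delta)$. If it lies in $\mathbf B$, go to 3.
2. Solve the time optimal problem from $\hat x(j\delta)$ and apply its solution on $[j\delta,(j+1)\delta)$. Increase $j$ by one and go to 1.
3. From now on apply $u(t)=FD_h^{-1}\hat x(t)$.

**Theorem 4.1.** Let $\bar T<H$. There are $F$ and $\rho,h_0,c,C>0$ with the following property. Suppose that $h\le h_0$ and $T(x_0)\le\bar T$, and that measurement errors and disturbances are bounded by $\eta\le ch^n$. Then Algorithm 4.1 respects the constraint $|u|\le1$, and for $t\ge T(x_0)+h$

$$|x_1(t)|+h^n|u(t)|\le C\big(h^ne^{-(t-T(x_0))/h}+\eta\big).$$

If $x_0=0$, then $|u(t)|\le Ch^{-n}\eta$ for all $t$.

*Proof*: We begin with the second stage. In the variables $z=D_h^{-1}x$ and $\theta=t/h$, the nominal vector field is $hD_h^{-1}f(D_hz,u)$. The entries of its Jacobian are $h^{1+i-j}\partial f_i/\partial x_j$, $j\le i+1$. As $(h,z,u)\to0$ the Jacobian tends to a pair $(A_0,b_0)$ describing a chain of integrators with positive gains. The scaled errors are at most $\eta h^{-n}$.

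Choose $F$, and a quadratic norm $|\cdot|_Q$, so that the flow of $A_0+b_0F$ contracts at rate $2$. While $h$, $z$ and $\eta h^{-n}$ are small, we have $|u|\le1$ and

$$\frac{d}{d\theta}|z|_Q\le-|z|_Q+C\eta h^{-n}.$$

Suppose the second stage begins at time $t_s$. If $c\le\rho$, then $\|z(t_s)\|\le2\rho$. For small $\rho$ and $c$ the state stays in the region where the inequality holds. Hence

$$\|z(t)\|+|u(t)|\le C\big(\|z(t_s)\|e^{-(t-t_s)/h}+\eta h^{-n}\big). \tag{4.1}$$

In the first stage $u(t)=k(\bar x(t))$, where $\bar x$ is the currently predicted trajectory. Gronwall's inequality gives $\|\bar x-x\|\le2e^L\eta$. So $x$ is a $2e^L\eta$-solution, and Theorem 3.2 shows inductively that the measured states remain in $X$.

Suppose the first stage lasts until the first sampling moment $j\delta\ge T(x_0)$. There $x^*=0$, and (3.1) gives $\|D_h^{-1}\hat x\|\le C(\eta h^{-n})^{1/n}\le\rho$, provided $c$ is small. Thus $t_s\le T(x_0)+h$ in every case, and (4.1) gives the first estimate. If $x_0=0$, then $t_s=0$ and $z(t_s)=0$, which gives the second. □

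**Theorem 4.2.** Let $K\ge1$, let $r>0$ be sufficiently small, and put $\eta=2e^Lr$. Suppose that a controller keeps $|u|\le K\eta$ on $[0,1]$ whenever $x_0=0$, there is no disturbance and the measurement error is at most $\eta$. Then its error-free solution from $x_0=2r\mathbf e_1$ satisfies

$$x_1(t)>r\quad\text{for } 0\le t\le cK^{-1/n},$$

although $T(x_0)\le Cr^{1/n}$.

*Proof*: Let $x$ be this solution and $u$ its control. The trajectory from $0$ with the same control stays within $\eta$ of $x$ on $[0,1]$. It is therefore a closed loop solution with measured signal $x$, and so $|u|\le K\eta$. By (1.4), $|x_1(t)-2r|\le Cr(t+Kt^n)$, which is less than $r$ for $t\le cK^{-1/n}$. The bound on $T(x_0)$ follows from Lemmas 2.2 and 2.3. □

These two theorems quantify the compromise sought in [2]. Fix a small $\varepsilon>0$. For large $K$, require a noise gain of at most $K$, in the sense of Theorem 4.2, and the precision $|x_1|\le r=\varepsilon/K$. Every controller then exceeds the minimal time by at least $cK^{-1/n}$ from some initial state. Algorithm 4.1 with $h=(C/K)^{1/n}$ meets both requirements. In the absence of errors it loses at most a constant multiple of $K^{-1/n}$ on all of $\{T\le\bar T\}$.

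**5. Linear systems.** Let $\dot x=Ax+bu$ be controllable, and let $\chi$ be the characteristic polynomial of $A$. Take the output $y=g^Tx$ with $g^TA^ib=0$ for $i\le n-2$ and $g^TA^{n-1}b=1$. It is observable and satisfies $\chi(d/dt)y=u$. We write $Y_x$ for its optimal value.

The *first conjugate time* $\ell$ is the infimum of the lengths of intervals on which a nonzero solution of $\chi(d/dt)y=0$ has at least $n$ zeros, counted with multiplicity. By compactness, a finite infimum is attained and is positive. We have $\ell=\infty$ exactly when all poles are real.

**Definition 5.1.** A controller has *finite sensitivity* on $\{T\le\bar T\}$ if there are $C,\eta_0>0$ with the following property. Every undisturbed closed loop solution on an interval $[0,t_1]$, with $T(x_0)\le\bar T$ and measurement error at most $\eta\le\eta_0$, satisfies $|y(t)-Y_{x_0}(t)|\le C\eta$. □

**Theorem 5.1.** For $0<\bar T<\infty$ the following are equivalent.

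1. $\bar T<\ell$.
2. The time optimal feedback has finite sensitivity on $\{T\le\bar T\}$.
3. Some controller has finite sensitivity on $\{T\le\bar T\}$.

When these conditions hold, so does the estimate (3.2).

*Proof*: **1 ⇒ 2.** Take $H\in(\bar T,\ell)$. We use the following classical theorem [5, Chapter 3]. If no nonzero solution has $n$ zeros on $[0,H]$, then there is a fundamental system whose Wronskian matrix $W(t)$ has positive leading principal minors on $[0,H]$.

Write $W(0)=\Lambda_0V_0$, with $\Lambda_0$ lower triangular with unit diagonal and $V_0$ upper triangular. In the coordinates $\Lambda_0^{-1}(y,\dots,y^{(n-1)})^T$ the plant has the form (1.1), with $x_1=y$. Its transition matrix is $\Lambda_0^{-1}W(t)V_0^{-1}$, which has positive leading minors. So $H$ is regular and Theorem 3.2 applies.

The implication **2 ⇒ 3** is trivial.

**3 ⇒ 1.** Suppose that $\bar T\ge\ell$. Let $x,\tilde x\in\{T<\ell\}$ be close. Take an error-free closed loop solution from $\tilde x$ and apply its control from $x$. On $[0,\ell]$ this gives a closed loop solution with measurement error $e^{At}(\tilde x-x)$. The two outputs differ by $O(\|x-\tilde x\|)$, so condition 3 implies

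$$|Y_x(a)-Y_{\tilde x}(a)|\le C\|x-\tilde x\|,\qquad 0\le a\le\ell. \tag{5.1}$$

Here $C$ may depend on the controller.

Put $\gamma(s)=e^{-As}b$. For $0<s_1<\dots<s_n<\ell$, let $v$ be a relay control whose arcs end at $s_1,\dots,s_n$. By the first part of the proof and Lemma 2.1, it is optimal for the state $x$ given by the first formula below, and

$$x=-\int_0^\infty\gamma v\,ds,\qquad Y_x(a)=-g^Te^{Aa}\int_a^\infty\gamma v\,ds.$$

Differentiate these formulas in an arbitrary direction with respect to $(s_1,\dots,s_n)$. Every jump of $v$ is nonzero. So (5.1) gives, for all real $\alpha_i$ and all $a\in(0,\ell)$ different from the $s_i$,

$$\Big|g^Te^{Aa}\sum_{s_i>a}\alpha_i\gamma(s_i)\Big|\le C\Big\|\sum_{i=1}^n\alpha_i\gamma(s_i)\Big\|. \tag{5.2}$$

The functions $p^T\gamma$ are the time reversals of the solutions of $\chi(d/dt)y=0$. Hence for some $p\ne0$ the function $p^T\gamma$ has zeros $\sigma_1<\dots<\sigma_r$ in $[0,\ell]$, of multiplicities at least $m_j\ge1$, where $\sum m_j=n$. By controllability the space

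$$E_j=\operatorname{span}\{\gamma(\sigma_j),\dots,\gamma^{(m_j-1)}(\sigma_j)\}$$

has dimension $m_j$. All these spaces are orthogonal to $p$. So there are $v_j\in E_j$, not all zero, with $\sum v_j=0$. Let $J\ge2$ be the last index with $v_J\ne0$.

Taking divided differences, we can write each $v_j$ as a limit of linear combinations of values of $\gamma$ at $m_j$ distinct points of $(0,\ell)$ tending to $\sigma_j$. Passing to the limit in (5.2) gives $g^Te^{Aa}v_J=0$ for all $a\in(\sigma_{J-1},\sigma_J)$. Observability gives $v_J=0$, a contradiction. □

For real nonpositive poles the comparison principle gives the exact constant, with no smallness assumption. Every such plant can be written as

$$\dot x_i=\lambda_ix_i+x_{i+1},\qquad x_{n+1}=u,\qquad\lambda_i\le0. \tag{5.3}$$

**Theorem 5.2.** For the plant (5.3), let $\xi(t)=e^{At}\xi_0$ with $\xi_0\ge0$. Suppose that $u=k(\hat x)$ and that $|\hat x_i(t)-x_i(t)|\le\xi_i(t)$ for all $i$ and $t$. Then for every initial state and all $t\ge0$

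$$|x_1(t)-x_1^*(t)|\le\xi_1(t).$$

For this class of errors, no controller guarantees a smaller bound at any moment $t\ge T(\xi_0)$.

*Proof*: Here $T$ is finite everywhere [12], and every horizon is regular by Lemma 1.1. On a bounded time interval we may therefore choose $H$ so large that $x$, $\hat x$ and $x\pm\xi$ stay in $X$.

The function $x+\xi$ is a trajectory with control $u$, and $\hat x\le x+\xi$. By Lemma 2.2(3) it is an upper trajectory. Theorem 3.1 and Lemma 2.2(1) give

$$x_1(t)+\xi_1(t)\ge Y_{x_0+\xi_0}(t)\ge Y_{x_0}(t)=x_1^*(t).$$

The lower trajectory $x-\xi$ gives the opposite inequality.

Now let $\hat x$ be an error-free solution from $0$ for any controller. Then $\hat x\pm\xi$ are closed loop solutions with admissible errors. Their outputs differ by $2\xi_1(t)$, while both optimal outputs vanish for $t\ge T(\xi_0)=T(-\xi_0)$. □

**6. Examples.**

**Example 6.1.** Consider the chain of integrators $y^{(n)}=u$. Suppose that only the position is measured inexactly, with error at most $\eta$. Theorem 5.2 with $\xi\equiv\eta\,\mathbf e_1$ gives $|y(t)-y^*(t)|\le\eta$ for every order, every initial state and every $\eta$. The error is not amplified at all, and the precision $\eta$ is reached by the nominal minimal time.

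The same statement can be read in another way. Let the plant start at rest at $0$ and be replanned time optimally towards a set point that moves arbitrarily in $[-\eta,\eta]$. Then the output never leaves this interval.

**Example 6.2.** The pendulum of [2] is $\dot x_1=x_2$, $\dot x_2=\sin x_1+0.3u$. Integration backwards from the origin gives $|x_1|\le0.3(\cosh H-1)$ on $\{T\le H\}$. For $H=2.5$ this is less than $\pi/2$, so Lemma 1.1(2) applies. For minimal times up to any $\bar T<2.5$, the exact time optimal feedback therefore has angle error $O(\eta)$ and delay $O(\sqrt\eta)$. This covers the last part of the motion along the switching curve.

**Example 6.3.** The restriction on the horizon cannot be dropped from (3.2) either. The equation $y'''+y'=u$ describes the load of a crane whose trolley velocity is controlled. Here $\ell=2\pi$.

Let $x_*$ be the rest state with $y=-2\pi$. The control $u\equiv1$ gives $y=t-\sin t-2\pi$ and reaches the origin at time $2\pi$. Since $(y+y'')'=u$, no control is faster, so $T(x_*)=\ell$.

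Consider two relay controls of length $2\pi-\varepsilon$. One equals $+1$ throughout. The other equals $-1$ on $[0,\varepsilon)$ and $+1$ afterwards. By Lemma 2.1 both are optimal for the states they steer to $0$, and these states tend to $x_*$ as $\varepsilon\to0$. Thus $k$ takes both values $\pm1$ in every neighbourhood of $x_*$. Consequently $x\equiv x_*$, with $u\equiv0$, is an $\eta$-solution for every $\eta>0$. The delay is $O(\eta^{1/3})$ for each $\bar T<2\pi$, and can be infinite for $\bar T=2\pi$.

**Conclusions.** For triangular single-input systems and initial states below a regular horizon, the exact time optimal feedback has the smallest possible order of output error and of delay. For linear plants the bound on the output holds exactly below the first conjugate time, and hence for all horizons exactly when the poles are real. A quasi time optimal second stage limits the noise gain to $K$. At precision of order $1/K$ its cost in time, of order $K^{-1/n}$, is unavoidable. We have not determined the delay beyond the conjugate time in general. Plants with several inputs and the gradual adaptation of the cost function used in [2] are also outside these results.

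**References.**

[1] Ancona F., Bressan A. 2007: *Nearly time optimal stabilizing patchy feedbacks*. Ann. Inst. H. Poincaré Anal. Non Linéaire 24:279–310.

[2] Bania P. 2007: *A Quasi Time Optimal Receding Horizon Control*. arXiv:math/0703458.

[3] Bardi M., Capuzzo-Dolcetta I. 1997: *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, Chapter IV.

[4] Brunovský P. 1974, 1976: *The closed-loop time-optimal control. I: Optimality. II: Stability*. SIAM J. Control 12:624–634; SIAM J. Control Optim. 14:156–162.

[5] Coppel W. A. 1971: *Disconjugacy*. Lecture Notes in Mathematics 220, Springer.

[6] Dinuzzo F., Ferrara A. 2009: *Higher order sliding mode controllers with optimal reaching*. IEEE Trans. Automat. Control 54:2126–2136.

[7] Feldbaum A. A. 1953: *Optimal processes in automatic control systems*. Avtomatika i Telemekhanika 14:712–728. In Russian.

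[8] Forni F., Galeani S., Zaccarian L. 2010: *A family of global stabilizers for quasi-optimal control of planar linear saturated systems*. IEEE Trans. Automat. Control 55:1175–1180.

[9] Hájek O. 1979: *Discontinuous differential equations I, II*. J. Differential Equations 32:149–170, 171–185.

[10] Hermes H. 1967: *Discontinuous vector fields and feedback control*. In: Differential Equations and Dynamical Systems (J. K. Hale, J. P. LaSalle, eds.), Academic Press, 155–165.

[11] Karlin S., Studden W. J. 1966: *Tchebycheff Systems*. Interscience.

[12] Lee E. B., Markus L. 1967: *Foundations of Optimal Control Theory*. Wiley.

[13] Levant A. 2005: *Homogeneity approach to high-order sliding mode design*. Automatica 41:823–830.

[14] Meeker L. D. 1980: *Measurement stability of third-order time-optimal control systems*. J. Differential Equations 36:54–65.

[15] Michalska H., Mayne D. Q. 1993: *Robust receding horizon control of constrained nonlinear systems*. IEEE Trans. Automat. Control 38:1623–1633.

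[16] Pao L. Y., Franklin G. F. 1993: *Proximate time-optimal control of third-order servomechanisms*. IEEE Trans. Automat. Control 38:560–580.

[17] Rösmann C., Makarow A., Bertram T. 2020: *Stabilizing quasi-time-optimal nonlinear model predictive control with variable discretization*. arXiv:2004.09561.

[18] Schwarz B. 1970: *Totally positive differential systems*. Pacific J. Math. 32:203–229.
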